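# Passage and Globality: Elementary Proofs of the Coverage Frontier for ReLU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that survives a suite of optimization challenges may or may not be close to a global optimum. Yeganegi, Eamaz, and Soltanalian (2026) located the boundary between these cases. Passage bounds the global gap when the challenges cover the residual space, as hidden-block challenges do in a wide ReLU network. Without coverage, a trainer can reach infinitely many exact head optima and still converge to a non-global point. We give short, self-contained proofs of both ReLU theorems. For coverage, we expand a matrix exponential and count the indices that occur exactly once in each product. This replaces the matrix Chernoff theorem and the trace inequalities behind it. For the converse, one elementary inequality generates the entire staircase. Both statements become slightly stronger: the width constant falls from 16 to 12, and the counterexample needs three samples instead of four.

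## At a Glance: The Two Arguments

> **Coverage.** Suppose independent random matrices have norm at most $1$ and means of norm at most $1-\mu$. In the expectation of any product of them, each matrix used exactly once contributes a factor $1-\mu$. Summing over products gives the scalar function $(\exp(t)-\mu t)^p$, which controls the least eigenvalue of the network kernel.
>
> **Non-globality.** Write the predictions as $\sigma c+q$, where $c$ is the unit target vector and $q\perp c$. An exact head refit leaves squared error $\|q\|^2/(\sigma^2+\|q\|^2)$. If $\sigma>1$ and $q\ne0$, this is positive and below the current squared error. Gradient descent preserves both conditions.

## 1. Introduction

*Training Under Challenge* (Yeganegi et al., 2026), called the source below, audits a checkpoint by constructing other models in the same class and comparing their losses. A better model proves suboptimality. The harder matter is what follows when no better model is found, and the source's answer is its *globality frontier*. This paper asks:

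> *How much machinery is needed to prove the two sides of that frontier?*

### 1.1 The theorem spine and contributions

The source does not label one result as its main theorem. We take the main theorem to be the frontier, which completes its central optimization argument. Table 1 lists the three statements involved.

| Question | Statement in the source | Proof here |
|---|---|---|
| Why does coverage bound the gap? | Spectral coverage inequality (Section 6) | Theorem 1: the same averaging step |
| Why does a ReLU network have coverage? | Stable-core theorem (Section 6.4, Appendix B) | Theorem 3: counting single occurrences |
| What can happen without coverage? | Infinite non-global staircase (Section 7, Appendix C) | Theorem 4: one strict inequality |

*Table 1. The statements proved in this paper.*

The first statement already has a proof of a few lines. We include it for completeness and claim no improvement. The contributions concern the two statements whose proofs occupy appendices of the source.

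1. **Coverage without trace inequalities.** We prove the stable-core theorem, including the concentration estimate that the source imports. That estimate needs only the multinomial theorem, submultiplicativity of the operator norm, and Markov's inequality.
2. **A staircase without hitting-time analysis.** We prove the converse directly for gradient descent on an open set of initializations. The proof needs no differential equation, no argument excluding accumulation of hits, and no auxiliary boundary instance.

### 1.2 Evidence and organization

No result of the source and no concentration theorem is assumed. Section 2 assigns credit, and Section 3 fixes the definitions. Sections 4 and 5 prove the two sides of the frontier. Appendix A records the variants for positive tolerances and gradient flow.

## 2. Related Work and Positioning

### 2.1 Neural geometry and matrix concentration

Controlling ReLU gates by Gaussian anti-concentration is standard in the analysis of wide networks (Du et al., 2019). So is bounding a finite-width Gram matrix from below by the matrix Chernoff inequality (Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021). The source combines these techniques.

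The usual proofs of matrix Chernoff rest on the Golden–Thompson inequality (Ahlswede and Winter, 2002) or Lieb's concavity theorem (Tropp, 2012). Other approaches to matrix concentration avoid both. Mackey et al. (2014) use exchangeable pairs and a mean value trace inequality, and Tropp (2016) uses symmetrization and trace moments. Huang et al. (2022) treat products of independent contractions. The products in our argument also have repeated factors.

### 2.2 Orthogonal inputs and exact heads

On orthogonal inputs, a ReLU unit that is inactive on a sample stays inactive under gradient dynamics (Boursier et al., 2022; Dana et al., 2025). Exact head refitting is the inner step of variable projection (Golub and Pereyra, 1973). The source combines these facts into an infinite staircase. We keep its architecture, frozen output coefficient, and event policy. Its proof uses gradient flow, with a closing remark that gradient descent also works.

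### 2.3 What is inherited and what is new

We know of no proofs of the two ReLU theorems other than those in the source. Table 2 compares the arguments.

| Step | In the source | Here |
|---|---|---|
| Concentration of the kernel | Matrix Chernoff, cited | A multinomial count, proved in full |
| Block decrease | Block Hessian, smoothness, descent lemma | The exact residual update |
| Each stair improves the loss | Projection identity and a sign analysis along the flow | A denominator exceeds $1$ |
| Hit times diverge | Continuity and a contradiction argument | They are increasing integers |

*Table 2. The steps that change.*

The inequality in Lemma 2 is not new, since matrix Chernoff gives it with twice the exponent. Our derivation borrows three familiar devices:

- The passage from a matrix exponential to an eigenvalue tail is due to Ahlswede and Winter (2002).
- Shifting the exponent by a multiple of the identity is uniformization (Jensen, 1953).
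- Isolating indices that occur once comes from the moment method (Wigner, 1955), where such an index makes a term vanish. Here it shrinks the term.

We have not seen these devices combined in this way before.

## 3. The Challenge Framework

The definitions in this section are those of the source.

### 3.1 Problem identity and status

Fix a model class and $n$ samples. Let $e(\theta)$ be the vector of predictions minus labels, and put
$$
J(\theta)=\frac{\|e(\theta)\|^2}{2n},\qquad J^\star=\inf_\theta J(\theta)\ge0,\qquad J_t=J(\theta_t).
$$
A *challenge* returns a complete model of the class, and its value is the loss of that model. At each checkpoint $\theta_t$ a mandatory suite of challenges is run, including the identity. Let $B_{\rm on}(\theta_t)$ be the least value returned. Given a fixed reference model with loss $J_{\rm ref}$, the retained frontier is
$$
G_{-1}=J_{\rm ref},\qquad G_t=\min\{G_{t-1},B_{\rm on}(\theta_t)\}.
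$$
Once all mandatory calls have completed, the status at tolerance $\tau_G\ge0$ is

- **Red** if $J_t>J_{\rm ref}+\tau_G$;
- **Yellow** if $G_t+\tau_G<J_t\le J_{\rm ref}+\tau_G$;
- **Green** if $J_t\le G_t+\tau_G$.

In particular, no mandatory challenge improves a Green checkpoint by more than $\tau_G$.

### 3.2 The event-driven staircase

Let $t_0$ be the first Green time, called Green-0, and set $S_0=G_{t_0}$. At time $t_j$ a stronger challenge is run. Its value is accepted as the *stair* $S_{j+1}$ if
$$
S_{j+1}<\min\{S_j,J_{t_j}\}-\tau_{\rm acc}. \tag{1}
$$
The stair is *reached* at the first time $t_{j+1}>t_j$ with $J_{t_{j+1}}\le S_{j+1}+\tau_{\rm hit}$. Exact crossing and acceptance means that the tolerances are zero. The *exact head challenge* minimizes $J$ over the output weights with the hidden weights fixed.

## 4. Spectral Coverage by Elementary Counting

A challenge with value $\widehat B_r$ has a *decrease record* $(Q_r,\epsilon_r)$ at $\theta$ if $Q_r\succeq0$, $\epsilon_r\ge0$, and
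$$
J(\theta)-\widehat B_r\ge\frac{e^\top Q_re}{2n}-\epsilon_r .
$$
For a finite suite and a probability vector $\pi$, write
$$
Q_\pi=\sum_r\pi_rQ_r,\qquad \bar\epsilon_\pi=\sum_r\pi_r\epsilon_r,\qquad I_{\rm blk}=\max_r\,[J(\theta)-\widehat B_r].
$$

**Theorem 1 (Coverage bounds the gap).** *One has*
$$
I_{\rm blk}\ge \frac{e^\top Q_\pi e}{2n}-\bar\epsilon_\pi. \tag{2}
$$
*Suppose every nonzero eigenvalue of $Q_\pi$ is at least $c>0$, and let $P_0$ be the orthogonal projection onto its kernel. Then for every $L\le J^\star$,*
$$
\boxed{J(\theta)-J^\star\le\frac{I_{\rm blk}+\bar\epsilon_\pi}{c}+\Big[\frac{\|P_0e\|^2}{2n}-L\Big]_+.}
$$
*If $Q_\pi\succeq cI$, then $J(\theta)-J^\star\le J(\theta)\le(I_{\rm blk}+\bar\epsilon_\pi)/c$.*

**Proof.** Averaging the records with weights $\pi$ gives (2). Since $I\preceq Q_\pi/c+P_0$, it follows that $J(\theta)\le(I_{\rm blk}+\bar\epsilon_\pi)/c+\|P_0e\|^2/(2n)$. Now use $J^\star\ge L$ or $J^\star\ge0$. ∎

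For a neural network, the work lies in proving $Q_\pi\succeq cI$.

### 4.1 Indices that occur once

All matrix norms below are operator norms.

**Lemma 2 (Lower tail of a positive sum).** *Let $A_1,\dots,A_p$ be independent random symmetric $n\times n$ matrices with $0\preceq A_j\preceq I$ and $\mathbb EA_j\succeq\mu I$, where $\mu>0$. Put $A=\sum_jA_j$. For $0<\varepsilon<1$,*
$$
\mathbb P\{\lambda_{\min}(A)\le(1-\varepsilon)\mu p\}\le n\exp(-\varepsilon^2\mu p/4).
$$

**Proof.** Put $Y_j=I-A_j$, so that $\|Y_j\|\le1$ and $\|\mathbb EY_j\|\le1-\mu$. Consider a product $Y_{j_1}\cdots Y_{j_k}$ in which $N$ of the indices occur exactly once. By independence, integrating over those $N$ matrices replaces each by its mean, in its original position. All other factors have norm at most $1$. Hence
$$
\|\mathbb E[Y_{j_1}\cdots Y_{j_k}]\|\le(1-\mu)^N .
$$

There are $k!/(k_1!\cdots k_p!)$ products in which each index $j$ occurs $k_j$ times. For $t>0$, expanding the uniformly convergent exponential series therefore gives
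$$
\Big\|\mathbb E\exp\Big(t\sum_jY_j\Big)\Big\|
\le\sum_{k_1,\dots,k_p\ge0}\ \prod_{j=1}^p\frac{t^{k_j}}{k_j!}(1-\mu)^{\mathbf 1\{k_j=1\}}
=\big(\exp(t)-\mu t\big)^p .
$$
Multiply by $\exp(-tp)$ and use $\sum_jY_j=pI-A$. Two uses of $1-x\le\exp(-x)$ yield
$$
\|\mathbb E\exp(-tA)\|\le\big(1-\mu t\exp(-t)\big)^p\le\exp\big(-\mu pt(1-t)\big).
$$

Finally, $\exp(-t\lambda_{\min}(A))\le\operatorname{tr}\exp(-tA)$, and this trace has mean at most $n\|\mathbb E\exp(-tA)\|$. By Markov's inequality, the probability in the statement is at most $n\exp(-\mu pt(\varepsilon-t))$. Take $t=\varepsilon/2$. ∎

The factors of a product are never reordered, so their failure to commute causes no difficulty.

### 4.2 The finite-width ReLU theorem

Consider the network
$$
f_W(x)=\frac1{\sqrt p}\sum_{j=1}^pa_j[w_j^\top x]_+
$$
with fixed signs $a_j\in\{-1,1\}$ and independent standard Gaussian initial weights $w_j^0$. The data matrix $X$ has unit rows $x_1^\top,\dots,x_n^\top$. Define
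$$
D(w)=\operatorname{diag}\big(\mathbf 1\{x_i^\top w>0\}\big),\qquad K(w)=D(w)XX^\top D(w),\qquad R=\|X\|^2 .
$$
Assume $\lambda_0=\lambda_{\min}(\mathbb EK(w))>0$ for standard Gaussian $w$. Fix $0<\gamma\le\lambda_0\sqrt{2\pi}/(8nR)$ and set
$$
s(w)=\mathbf 1\{\min_i|x_i^\top w|\ge2\gamma\},\qquad H_{\rm st}=\frac1p\sum_{j=1}^ps(w_j^0)K(w_j^0).
$$
Neuron $j$ is *stable* if $s(w_j^0)=1$. Partition the neurons into $m$ bins of size at most $\lceil p/m\rceil$. The candidate $W^{(r,+)}$ takes one gradient step of size $\eta=mn/(2R)$ in the stable neurons of bin $r$ and changes nothing else.

**Theorem 3 (Stable hidden blocks provide coverage).** *Let $0<\delta<1$ and*
$$
p\ge\frac{12R}{\lambda_0}\log\frac n\delta .
$$
*With probability at least $1-\delta$, one has $\lambda_{\min}(H_{\rm st})\ge\lambda_0/4$.*

*Suppose also that $p\ge m$ and $\sqrt p\ge mE_{\max}/(\gamma\sqrt R)$. On the same event, let $W$ be any checkpoint with $\|e(W)\|\le E_{\max}$ and with $\|w_j-w_j^0\|\le\gamma/2$ for all stable $j$. Then the candidates leave all stable gates unchanged, and*
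$$
\boxed{\max_r\,[J(W)-J(W^{(r,+)})]\ge\frac{\lambda_0}{8R}J(W).} \tag{3}
$$
*If these calls are mandatory and $W$ is Green, then $J(W)-J^\star\le J(W)\le8R\tau_G/\lambda_0$.*

**Proof.** *The kernel.* Each $x_i^\top w$ is standard normal, so
$$
\mathbb P\{s=0\}\le \frac{4n\gamma}{\sqrt{2\pi}}\le\frac{\lambda_0}{2R}.
$$
The reflection $w\mapsto-w$ preserves $s$ and the Gaussian law, and almost surely exchanges $D$ with $I-D$. Since $K\preceq RD$,
$$
\mathbb E[(1-s)K]\preceq R\,\mathbb E[(1-s)D]=\frac R2\,\mathbb P\{s=0\}\,I\preceq\frac{\lambda_0}4I .
$$
Thus Lemma 2 applies to $A_j=s(w_j^0)K(w_j^0)/R$ with $\mu=3\lambda_0/(4R)$. Taking $\varepsilon=2/3$ gives
$$
\mathbb P\{\lambda_{\min}(H_{\rm st})\le\lambda_0/4\}\le n\exp\big(-p\lambda_0/(12R)\big)\le\delta .
$$

*The candidates.* A stable neuron still has its initial gates at $W$. Its step is therefore
$$
-\eta\nabla_{w_j}J=-\frac{ma_j}{2R\sqrt p}X^\top D(w_j^0)e,
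$$
which has norm at most $mE_{\max}/(2\sqrt{Rp})\le\gamma/2$. The neuron stays within $\gamma$ of $w_j^0$, so none of its gates changes. The residual of candidate $r$ is then exactly
$$
(I-Q_r)e,\qquad Q_r=\frac m{2p}\sum_{j\in\text{bin }r}A_j .
$$
Each bin has at most $2p/m$ members, so $0\preceq Q_r\preceq I$ and $(I-Q_r)^2\preceq I-Q_r$. Hence $(Q_r,0)$ is a decrease record. The average of the $Q_r$ is $H_{\rm st}/(2R)\succeq\frac{\lambda_0}{8R}I$, so (2) gives (3). At a Green checkpoint the left side of (3) is at most $\tau_G$. ∎

The source assumes the width bound with 16 in place of 12, so Theorem 3 contains its statement. The gain comes from the reflection, which more than offsets the weaker exponent of Lemma 2.

## 5. Why Coverage Cannot Be Dropped

Exact and attainable challenges are no substitute for coverage. The source states the following theorem for $m\ge3$. The symbols $m$, $c$, $a$, and $w$ take new meanings in this section.

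**Theorem 4 (An infinite exact staircase with a non-global limit).** *Let $m\ge2$, $n=m+1$, and $d>0$. There are a two-unit ReLU regression problem on the $n$ coordinate vectors with a zero-loss model, a full-batch first-order trainer, and a nonempty open set of initializations from which the following hold.*

1. *One unit is always inactive on all samples, and the other is always inactive on the last sample.*
2. *The trainer converges, with limiting loss $d^2/(2n)$.*
3. *Until Green-0, the frontier is the exact head value at initialization. The mandatory identity and replay calls always complete.*
4. *Further exact head challenges are run only at Green-0 and when the active stair is reached. Each returns a complete model.*
5. *With exact crossing and acceptance, the status passes from Red through Yellow to Green. The trainer then creates and reaches infinitely many strictly decreasing stairs.*
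6. *The losses at these events satisfy $J_{t_j}\to d^2/(2n)>J^\star=0$.*

**Proof.** *The problem.* Take labels $y=(c,d)$, where $c\in\mathbb R^m$ is a unit vector with positive entries, and the model
$$
f(x)=a[w^\top x]_++b[v^\top x]_+ .
$$
The choice $a=1$, $w=y$, $b=0$ has zero loss. Train by gradient descent with unit step, holding $a$ fixed. Use the zero predictor as reference. The mandatory suite evaluates the current model and the stored initial head refit, and the stronger challenge is the exact head refit.

Write $u=a(w_1,\dots,w_m)=\sigma c+q$ with $q\perp c$. Initialize in the open set
$$
\mathcal U=\{\,0<a<1,\quad v<0,\quad w_n<0,\quad u>0,\quad \sigma>2,\quad 0<\|q\|<1\,\},
$$
where vector inequalities are coordinatewise. It is nonempty: take $\sigma=3$ and a small nonzero $q\perp c$.

*The trajectory.* With these signs the prediction vector is $(u,0)$, and only $w_1,\dots,w_m$ move. One step is
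$$
u\mapsto\rho u+(1-\rho)c,\qquad\rho=1-a^2/n\in(1/2,1).
$$
This keeps $u$ positive and multiplies both $\sigma-1$ and $q$ by $\rho$. Items 1 and 2 follow, and $\sigma_t>1$ and $q_t\ne0$ for all $t$.

*The inequality.* Measure a loss value $V$ by its excess $2nV-d^2$. The reference has excess $1$, and the trainer has excess
$$
\ell_t=(\sigma_t-1)^2+\|q_t\|^2=\rho^{2t}\ell_0 .
$$
Changing the head can only rescale $u_t$. The excess $\beta_t$ of the exact head value $B_t$ is therefore the squared distance from $c$ to the line $\mathbb Ru_t$, namely $1-\sigma_t^2/\|u_t\|^2$. Since $\sigma_t>1$ and $q_t\ne0$,
$$
\boxed{0<\beta_t=\frac{\|q_t\|^2}{\sigma_t^2+\|q_t\|^2}<\|q_t\|^2<\ell_t.} \tag{4}
$$

*The events.* On $\mathcal U$ we have $\ell_0>1$ and $\beta_0<1/4$. Hence $G_t=\min\{B_0,J_t\}$, and the status is Red for $\ell_t>1$, Yellow for $\beta_0<\ell_t\le1$, and Green for $\ell_t\le\beta_0$. The sequence $\ell_t$ decreases to $0$ with ratio $\rho^2>1/4$, so it visits these three ranges in order. With the declared policy, this gives items 3 and 4.

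At each event, $J_{t_j}\le S_j$. The new head value satisfies (1) because $\beta_{t_j}<\ell_{t_j}$. It is later reached because $\beta_{t_j}>0$ and $\ell_t\to0$. Induction proves item 5. The $t_j$ are strictly increasing integers, so item 6 follows from item 2. ∎

The range $m\ge2$ is best possible. If $m=1$, item 1 leaves only one sample on which any unit can be active. The exact head value then takes at most two values, so no infinite staircase exists.

## 6. Discussion and Conclusion

Each side of the frontier has an elementary cause. A wide ReLU network has coverage because each neuron contracts every residual direction on average, and the neurons that appear once in a product supply enough contraction for the width bound. The staircase exists because predictions that overshoot the target can always be improved by rescaling, while predictions that are not parallel to the target can never be made exact by it.

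The source's other results, including those on challenge power, the normal-residual refinement, and representation sufficiency, are outside the scope of this paper.

## Appendix A. Variants of the Non-Global Staircase

The source allows a vanishing tolerance schedule as an alternative to exact acceptance, and its own trainer is gradient flow. The proof of Theorem 4 covers both.

### A.1 Positive tolerances

Restrict the initialization to an open ball whose closure $\mathcal K$ lies in $\mathcal U$. The ratio
$$
\frac{\sigma_t}{\|q_t\|}=\frac{\rho^{-t}+\sigma_0-1}{\|q_0\|}
$$
increases strictly with $t$, so $B_t$ decreases strictly by (4). By compactness,
$$
g_t=\min_{\theta_0\in\mathcal K}\big[\min\{B_{t-1},J_t\}-B_t\big]>0\qquad(t\ge1).
$$
Also $g_t\to0$, since $J_t-B_t\to0$. At step $t$, use any acceptance margin in $[0,g_t)$ and any nonnegative hit tolerance. Choose $\tau_G$ small enough that $\kappa=2n\tau_G$ satisfies $\ell_0>1+\kappa$ and $\beta_0+\kappa<1/4$ on $\mathcal K$.

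The run starts Red. The first iterate with $\ell_t\le1+\kappa$ has $\ell_t>1/4$ and is therefore Yellow, and Green follows later. At any event time $t=t_j$ we have $S_j\ge\min\{B_{t-1},J_t\}$. Thus $\min\{S_j,J_t\}-B_t\ge g_t$, and the new stair is accepted. It is reached because $\beta_t>0$. One predeclared schedule therefore serves the whole ball.

### A.2 Gradient flow

Under gradient flow, $\dot u=-(a^2/n)(u-c)$. The formulas of Section 5 hold for real $t$ with $\rho=\exp(-a^2/n)$, and only the divergence of the event times needs a new reason. By (4),
$$
\frac1{\beta_t}=1+\frac{\sigma_t^2}{\|q_t\|^2}>1+\frac1{\ell_t}.
$$
With exact crossing, $\ell_{t_{j+1}}\le\beta_{t_j}$. Hence $1/\ell_{t_j}>j$ by induction, and $t_j\to\infty$.
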